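# Linear-quadratic Gaussian Games with Observed Actions: Exact Belief Corrections Can Be Chaotic Unless One Action Is Revealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players track a time-invariant linear Gaussian state through private signals and each other's past actions. Each acts by a fixed linear feedback on her exact conditional mean. We ask whether their error covariances converge, as that of a single Kalman filter does. We assume nondegenerate noise, full-rank signals and a common Gaussian prior.

If one policy matrix has rank equal to the state dimension $n$, both covariances converge to limits independent of the prior. For all action dimensions $m,k<n$, in contrast, there are open sets of models in which an error variance follows the logistic map for all time, with an arbitrarily small error per iteration. On suitable open sets this variance oscillates forever by any prescribed factor. On others, the prior can be chosen to produce any pattern of high and low values along an arithmetic progression of times. If $\max(m,k)\ge2$, the state matrix can be taken stable. The same behaviour occurs in the unique affine Nash equilibrium outcome of a tracking game.

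## 1 Introduction

A party to a long negotiation learns from her own data and from the offers of the other side. If the environment never changes, one expects her accuracy to settle down. For a single observer this is a basic property of the Kalman filter: under standard conditions, the error covariance converges and forgets the prior.

Hambly, Xu and Yang [1], following Pachter [2], study two players who correct their state estimates using the opponent's actions. They work on a finite horizon and allow an action to have fewer coordinates than the state. Such an action discloses only some combinations of a player's signals. Which combinations it discloses depends on her uncertainty, and that uncertainty depends on what her opponent disclosed earlier. We ask whether this loop has to settle when all coefficients are constant.

Learning from other learners leads to the hierarchy of forecasts described by Townsend [3], which need not have a finite-dimensional representation [4]. Recent work on linear-quadratic games represents the hierarchy by beliefs about primitive shocks [5], or truncates it [6].

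The closest work on long-run behaviour concerns a scalar state. Dasaratha, Golub and Hak [7] prove that a stationary equilibrium exists for agents with bounded memory on a network. Their preprint reports that iterating the covariance map found the same fixed point from all starting conditions in their experiments. Convergence for chains of Kalman filters is studied in [8]. Rondina and Walker [9] show that a stationary rational expectations equilibrium can be unstable under perturbations of information. We know of no earlier proof of chaos in the error covariances of exact Bayesian filters with perfect recall in a time-invariant linear Gaussian model.

**Our Contributions.** Under Assumption 2.1, we determine exactly the dimensions in which convergence is guaranteed:

> The error covariances converge for every model and every prior if and only if $\max(m,k)\ge n$.

Theorem 3.1 proves convergence when one action is revealing, whatever the other player's policy matrix. Theorem 3.2 embeds the logistic family, up to a uniformly small error, in the exact filter for all remaining dimensions, starting with a planar state and scalar actions. Corollary 3.4 deduces persistent oscillation and the realization of every binary sequence. These conclusions hold on open sets of models. Sections 4 and 5 contain the construction, whose main difficulty is to control a filter with growing memory uniformly in time. Section 6 realizes the policies as a Nash equilibrium.

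## 2 Problem Set-up

The state $x_t\in\mathbb R^n$ and the actions $u_t^P\in\mathbb R^m$, $u_t^E\in\mathbb R^k$ of players $P$ and $E$ satisfy
$$x_{t+1}=Ax_t+B^Pu_t^P+B^Eu_t^E+w_t,\qquad w_t\sim\mathcal N(0,W),\qquad x_0\sim\mathcal N(0,\Sigma_0).$$

**Information Structure.** At each time $t\ge0$, player $i$ receives
$$z_t^i=H^ix_t+w_t^i,\qquad w_t^i\sim\mathcal N(0,G^i).$$
Her information $\mathcal H_t^i$ is generated by $z_0^i,\dots,z_t^i$ and both players' actions before time $t$. Initial beliefs thus come from a common prior and private signals at time zero, whereas [1] specifies them separately. The policies are
$$u_t^i=F^i\widehat x_t^i,\qquad \widehat x_t^i=\mathbb E[x_t\mid\mathcal H_t^i]. \tag{2.1}$$
We study $\widehat\Sigma_t^i=\operatorname{Cov}(x_t\mid\mathcal H_t^i)$.

**Assumption 2.1 (Parameters and Noise).** The initial state and all noises are independent. The matrices $\Sigma_0,W,G^P,G^E$ are positive definite. Both $H^i$ have rank $n$, and $F^P,F^E$ have ranks $\min(m,n)$ and $\min(k,n)$.

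These are the noise and rank conditions of [1], with constant coefficients. A *model* is a tuple $(A,W,H^P,H^E,G^P,G^E,F^P,F^E)$ satisfying them. Three reductions leave the covariances unchanged.

1. The effect of past actions on the state, signals and actions is public and can be subtracted. We take $B^P=B^E=0$ until Section 6.
2. After whitening and rotation, $z_t^i$ splits into $((H^i)^\top(G^i)^{-1}H^i)^{1/2}x_t$ plus standard noise, and an independent noise that never enters an action. We take $G^i=I$ and $H^i$ symmetric positive definite. This reduction is continuous and onto, so nonempty open sets of reduced models give nonempty open sets of models.
3. A policy matrix of rank $n$ conveys the same information as the identity. We take $m,k\le n$.

### 2.1 The Exact Information Correction

Write $\mathbf x=(x_0,\dots,x_t)$ and $\mathbf z_t^i=(z_0^i,\dots,z_t^i)$. The prior precision $\Lambda_t$ of $\mathbf x$ is given by
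$$\mathbf x^\top\Lambda_t\mathbf x=x_0^\top\Sigma_0^{-1}x_0+\sum_{s=1}^t(x_s-Ax_{s-1})^\top W^{-1}(x_s-Ax_{s-1}).$$
Let $\iota_t$ embed $\mathbb R^n$ as the block at time $t$. The matrices $H^i$ act blockwise, and shorter vectors are padded with zeros.

**Proposition 2.2 (Exact Filter).** *For $\{i,j\}=\{P,E\}$ define recursively*
$$M_t^i=\Lambda_t+(H^i)^2+H^j\Pi_t^jH^j,\qquad L_t^i=H^i(M_t^i)^{-1}\iota_t(F^i)^\top, \tag{2.2}$$
*where $\Pi_t^j$ is the orthogonal projector onto the span of the columns of $L_0^j,\dots,L_{t-1}^j$. Then*
$$\widehat\Sigma_t^i=\iota_t^\top(M_t^i)^{-1}\iota_t .$$
*For each $t$, this matrix is continuous in the model and the prior.*

**Remark 2.3.** We cannot use the covariance recursion of [1, Theorem 2.4] for low-rank policies. It rests on equation (2.28) there, which at the first step reads $W_0^P=J_0^PF_0^E(W_0^P+W_0^E)$. This has no solution $J_0^P$ when $k<n$ and $W_0^P$ is nonsingular. We instead condition on the whole history, as is done for a static state in [10].

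*Proof.* Suppose that the actions before time $t$ generate the same information as the variables $(L_s^P)^\top\mathbf z_s^P$ and $(L_s^E)^\top\mathbf z_s^E$, $s<t$. This is vacuous at $t=0$. Then $\mathcal H_t^i$ is generated by $\mathbf z_t^i$ and $\Pi_t^j\mathbf z_t^j$. Gaussian conditioning gives precision $M_t^i$ and mean
$$(M_t^i)^{-1}\big(H^i\mathbf z_t^i+H^j\Pi_t^j\mathbf z_t^j\big).$$
Hence $u_t^i$ equals $(L_t^i)^\top\mathbf z_t^i$ plus a function of earlier actions, which completes the induction.

The last block of $L_t^i$ is $H^i\widehat\Sigma_t^i(F^i)^\top$, which has full column rank. The columns defining each projector are therefore linearly independent, and continuity follows by induction. ∎

We will often use that **$\Pi_t^j$ has zero rows and columns at time $t$**.

## 3 Long-run Behaviour

### 3.1 One Revealing Action

**Theorem 3.1 (Steady State).** *Suppose Assumption 2.1 holds and $F^P$ or $F^E$ has rank $n$. Then $\widehat\Sigma_t^P$ and $\widehat\Sigma_t^E$ converge to limits independent of $\Sigma_0$.*

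*Proof.* Say $F^P$ is invertible. The last block of each $L_s^P$ is then invertible, so $\mathcal H_t^E$ is generated by $\mathbf z_t^E$ and $\mathbf z_{t-1}^P$.

Let $S_t$ be the covariance of $x_t$ given both signal histories before time $t$. It satisfies the ordinary Riccati recursion, and $S_{t+1}\preceq A(H^P)^{-2}A^\top+W$. By Lemma A.1 it has a positive definite limit independent of the prior. The same is therefore true of $\widehat\Sigma_t^E=(S_t^{-1}+(H^E)^2)^{-1}$.

Set $K_t^E=\widehat\Sigma_t^EH^E$ and $K_t^P=((\widehat\Sigma_t^E)^{-1}+(H^P)^2)^{-1}H^P$. Player $E$ updates by
$$\widehat x_{t+1}^E=(I-K_{t+1}^EH^E)A\big[(I-K_t^PH^P)\widehat x_t^E+K_t^Pz_t^P\big]+K_{t+1}^E\big(H^EAx_t+H^Ew_t+w_{t+1}^E\big).$$
Thus $\chi_t=(x_t,\widehat x_t^E)$ is a linear system with input $z_t^P$ and noise $(w_t,\ K_{t+1}^E(H^Ew_t+w_{t+1}^E))$. Its coefficients converge to limits independent of the prior. The limiting noise covariance is positive definite because $\lim K_t^E$ is invertible.

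Player $P$ knows the input and observes
$$(z_t^P,u_t^E)=\operatorname{diag}(H^P,F^E)\chi_t+(w_t^P,0).$$
This observation matrix has full row rank. The covariance $R_t$ of $\chi_t$ given these observations before time $t$ therefore satisfies the recursion of Lemma A.1. It is bounded, since for $t\ge1$ the conditional covariances of $x_t$ and $\widehat x_t^E-x_t$ are at most $A(H^P)^{-2}A^\top+W$ and $\widehat\Sigma_t^E$. So $R_t$ has a positive definite limit independent of the prior. Finally, $\widehat\Sigma_t^P=((R_t^{xx})^{-1}+(H^P)^2)^{-1}$, where $R_t^{xx}$ is the block belonging to $x_t$. ∎

### 3.2 Two Low-rank Actions

Let $f_\mu(v)=(1-\mu v)^2$. The affine substitution $r=1-\mu v$ turns $f_\mu$ into the logistic map in the form $r\mapsto1-\mu r^2$.

**Theorem 3.2 (Logistic Dynamics).** *Let $1\le m,k<n$, $\mu\in(0,2)$ and $\rho,\delta>0$. There exist a nonempty open set $\mathcal O$ of models, a continuous path of positive definite priors $\Sigma_0(v)$, $v\in[0,1]$, and $\varepsilon>0$ with the following property.*

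*For any model in $\mathcal O$ and any prior within $\varepsilon$ of $\Sigma_0(v)$, define $v_t$ by $(\widehat\Sigma_t^E)_{11}=1+\rho v_t$. Then*
$$|v_0-v|\le\delta,\qquad |v_1|\le\delta,\qquad |v_{t+2}-f_\mu(v_t)|\le\delta\quad\text{for all }t\ge0. \tag{3.1}$$
*If $m\ge2$, we can also require that $A$ has spectral radius less than one throughout $\mathcal O$.*

**Remark 3.3.**

1. If $k\ge2$, exchanging the players gives stable examples in which the variance belongs to $P$.
2. Each $\widehat\Sigma_t^i$ lies between the covariance of the filter using both signal histories and that of the filter using only player $i$'s signals. Both bounds converge. The irregular behaviour comes from partial disclosure.

We prove the theorem in Sections 4 and 5. The next result states precisely what we mean by chaos.

**Corollary 3.4 (Oscillation and Chaos).** *Let $1\le m,k<n$ and $R\ge4$.*

*(a) On a nonempty open set of models and priors, $(\widehat\Sigma_t^E)_{11}\le3$ for all $t\equiv1\pmod4$, and $(\widehat\Sigma_t^E)_{11}\ge R$ for all $t\equiv3\pmod4$.*

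*(b) There are an integer $N\ge1$ and a nonempty open set of models such that, for each of these models and each binary sequence $(\sigma_j)_{j\ge0}$, some prior gives*
$$(\widehat\Sigma_{Nj}^E)_{11}\le3\ \text{ whenever }\sigma_j=0,\qquad(\widehat\Sigma_{Nj}^E)_{11}\ge R\ \text{ whenever }\sigma_j=1 .$$

*If $m\ge2$, the matrix $A$ can be taken stable in both parts.*

*Proof.* Take $\rho=2R$.

(a) Apply Theorem 3.2 with $\mu=1$ and $\delta=\min(1/36,1/\rho)$. If $|v_t|\le2\delta$, then $|v_{t+2}-1|\le6\delta$ and $|v_{t+4}|\le36\delta^2+\delta\le2\delta$. Start from $t=1$.

(b) We use the interval covering argument of Li and Yorke [11]. Let $I_0=[1/\rho,2/\rho]$ and $I_1=[1/2,3/4]$. Since $f_2(\cos^2\theta)=\cos^22\theta$, some iterate $f_2^\ell$ maps each of these intervals onto $[0,1]$. Set $N=2\ell$. By uniform continuity, we can choose $\mu<2$ close to $2$ and $\delta<1/\rho$ so small that (3.1) implies
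$$|v_{t+N}-f_2^\ell(v_t)|<1/\rho\qquad\text{whenever }v_t\in[0,1].$$

Fix a model in $\mathcal O$ and use the priors $\Sigma_0(v)$. Each $v_t$ is continuous in $v$ by Proposition 2.2. The range of $v_0$ contains $[1/\rho,1-1/\rho]\supset I_0\cup I_1$, so $v_0$ maps some compact interval $V_0$ onto $I_{\sigma_0}$.

Suppose $v_{Nj}$ maps a compact interval $V_j$ onto $I_{\sigma_j}$. Then $v_{N(j+1)}$ takes values below $1/\rho$ and above $1-1/\rho$ on $V_j$. It therefore maps a compact subinterval $V_{j+1}$ onto $I_{\sigma_{j+1}}$. Any $v\in\bigcap_jV_j$ gives the required prior. ∎

## 4 The Two-dimensional Construction

In this section $n=2$, $m=k=1$ and $x_t=(\xi_t,\zeta_t)$. For constants $\alpha,\gamma$ and a small $\tau>0$, the *reference model* is
$$\xi_{t+1}=\tau^{-2}(\xi_t+\omega_t),\qquad \zeta_{t+1}=2\gamma\tau^6\xi_t+4\alpha\tau\zeta_t+\omega_t',$$
$$H^P=\operatorname{diag}(1,\tau^6),\quad H^E=\operatorname{diag}(\tau^4,1),\quad F^P=(\tau,\ \tau^{-6}),\quad F^E=(\tau^3,\ 2).$$
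Here $\omega_t,\omega_t'$ are independent standard normal variables. The reference prior is $\operatorname{diag}(\tau^{-6}q,1)$.

The mechanism is as follows. Player $E$ weights her weak signal of $\xi_t$ in proportion to her rescaled variance $q_t=\tau^6(\widehat\Sigma_t^E)_{11}$. To learn $\zeta_t$ from that action, $P$ subtracts her own estimate of this contribution. Her next action then carries her previous signal with weight about $\gamma-\alpha q_t$. The old signal masks her current one, so that
$$q_{t+2}\approx1+2(\gamma-\alpha q_t)^2.$$
We must show that the neglected dependence on older signals never builds up.

### 4.1 Preliminary: Estimates Uniform in Time

For matrices and vectors indexed by times in $\{0,\dots,t\}$, put
$$\|M\|=20\max_{r,s}(1+|r-s|)^2|M_{rs}|,\qquad \|X\|_t=20\max_s(1+t-s)^2|X(s)|.$$
The entries may be blocks, measured in operator norm. This is the norm of Jaffard's algebra [12]. One of $|r-l|$ and $|l-s|$ is at least $|r-s|/2$, so
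$$\sum_l\frac1{(1+|r-l|)^2(1+|l-s|)^2}\le\frac{8(\pi^2/3-1)}{(1+|r-s|)^2}<\frac{20}{(1+|r-s|)^2}.$$
Hence $\|MN\|\le\|M\|\|N\|$ and $\|MX\|_t\le\|M\|\|X\|_t$. The Neumann series gives
$$\|M^{-1}-D^{-1}\|\le2\|D^{-1}\|^2\|M-D\|\quad\text{if }\ \|D^{-1}\|\|M-D\|\le\tfrac12. \tag{4.1}$$
Transposition preserves the norm. A lower triangular matrix with rows $X_s^\top$ has norm $\max_s\|X_s\|_s$.

Fix $K\ge1$ and let $q\in[1,K]$. In this section $O(\cdot)$ refers to these norms as $\tau\to0$, **with constants depending only on $\alpha,\gamma,K$ and not on $t$**.

Let $e_s$ be the unit vector at time $s$, with $e_{-1}=0$. Let $S$ be the shift, $(S\xi)_s=\xi_{s-1}$ and $(S\xi)_0=0$. Then $I_-=S^\top S$ is the projector onto times before $t$. The quadratic form of $\Lambda_t$ is
$$\frac{\tau^6}{q}\xi_0^2+\sum_{s=1}^t(\tau^2\xi_s-\xi_{s-1})^2+\big|(I-4\alpha\tau S)\zeta-2\gamma\tau^6S\xi\big|^2. \tag{4.2}$$

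Split the vectors in (2.2) by coordinate as $L_s^P=(a_s,a_s')$ and $L_s^E=(\tau b_s,b_s')$. For numbers $c_s$ and $q_s$, consider the conditions
$$\|a_s-c_se_{s-1}\|_s+\|a_s'-e_s\|_s+|a_s(s)/\tau-1|\le\tau^{1/3}, \tag{P$_s$}$$
$$\|b_s-q_se_s\|_s+\|b_s'-e_s\|_s\le\tau^{2/3}. \tag{E$_s$}$$

### 4.2 One Step for Each Player

The next two lemmas evaluate (2.2) with the reference coefficients and *arbitrary* earlier vectors $L_s^j$, each supported on $\{0,\dots,s\}$. This will allow us to apply them to nearby models.

**Lemma 4.1 (Player $P$).** *Suppose* (E$_s$) *holds with $|q_s|\le K$ for all $s<t$. Put $c_t=\gamma-\alpha q_{t-1}$ if $t\ge1$, and $c_0=0$. Then $(M_t^P)^{-1}=O(1)$, and the left side of* (P$_t$) *is $O(\tau^{2/3})$.*

*Proof.* For $t=0$ this follows from $M_0^P=\operatorname{diag}(1+\tau^6/q,\ 1+\tau^{12})$.

Let $t\ge1$, and let $\mathsf B,\mathsf B'$ be the $t\times t$ lower triangular matrices with rows $b_s^\top,(b_s')^\top$. By (4.1),
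$$Q:=(\mathsf B')^{-1}\mathsf B=\operatorname{diag}(q_s)+O(\tau^{2/3}).$$
On times before $t$ we have
$$\Pi_t^E=(\tau Q,\ I)^\top(I+\tau^2QQ^\top)^{-1}(\tau Q,\ I).$$
Extend $Q$ by a zero row and column at time $t$. By (4.2), the blocks of $M=M_t^P$ are
$$\begin{aligned}
M_{\xi\xi}&=I+I_-+O(\tau^2),\\
M_{\zeta\zeta}&=I+I_--4\alpha\tau(S+S^\top)+O(\tau^2),\\
M_{\xi\zeta}&=\tau^5Q^\top-2\gamma\tau^6S^\top+O(\tau^7).
\end{aligned}$$
In particular $M^{-1}=O(1)$.

Solve $M(X,Y)=(\tau^7e_t,e_t)$, so that $(a_t,a_t')=(\tau^{-6}X,Y)$. Since $Y=O(1)$, the first block equation gives $X=O(\tau^5)$. The second then gives
$$Y=e_t+2\alpha\tau e_{t-1}+O(\tau^2).$$
Because $Q^\top e_t=0$ exactly,
$$M_{\xi\zeta}Y=2\tau^6(\alpha Q^\top e_{t-1}-\gamma e_{t-1})+O(\tau^7).$$
Returning to the first block equation, we obtain
$$a_t=\tau^{-6}M_{\xi\xi}^{-1}(\tau^7e_t-M_{\xi\zeta}Y)=(\gamma-\alpha q_{t-1})e_{t-1}+O(\tau^{2/3}).$$
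Finally, the equation indexed by $\xi_t$ is exactly $(1+\tau^4)X(t)-\tau^2X(t-1)=\tau^7$. Since $X(t-1)=O(\tau^6)$, it gives $a_t(t)/\tau=1+O(\tau)$. ∎

**Lemma 4.2 (Player $E$).** *Suppose* (P$_s$) *holds with $|c_s|\le K$ for all $s<t$, where $c_0=0$. Let $q_t$ be $\tau^6$ times the diagonal entry of $(M_t^E)^{-1}$ indexed by $\xi_t$. Then $(M_t^E)^{-1}=O(\tau^{-6})$, the left side of* (E$_t$) *is $O(\tau)$, and*
$$q_t=q_t^*+O(\tau^{1/3}),\qquad\text{where } q_0^*=q\ \text{ and }\ q_t^*=1+2c_{t-1}^2\ \ (t\ge1).$$

*Proof.* For $t=0$ we have $M_0^E=\operatorname{diag}(\tau^6/q+\tau^8,\ 2)$. Hence $q_0=q+O(\tau^2)$ and $L_0^E=(\tau q_0,1)$.

Let $t\ge1$. Form lower triangular matrices $\mathsf A,\mathsf A'$ from the vectors $a_s,a_s'$, $s<t$, and put $C=(\mathsf A')^{-1}\mathsf A$. Then $C=C_0+O(\tau^{1/3})$, where $(C_0\xi)_s=c_s\xi_{s-1}$. By triangularity, the only nonzero entry in the last column of $C$ is
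$$C_{t-1,t-1}=\frac{a_{t-1}(t-1)}{a_{t-1}'(t-1)}=\tau\big(1+O(\tau^{1/3})\big). \tag{4.3}$$
With $\xi,\zeta$ restricted to times before $t$, the quadratic form of $H^P\Pi_t^PH^P$ is
$$(C\xi+\tau^6\zeta)^\top(I+CC^\top)^{-1}(C\xi+\tau^6\zeta).$$
The middle factor is $\operatorname{diag}\big((1+c_s^2)^{-1}\big)+O(\tau^{1/3})$.

Change variables by $\xi=T\phi$, where
$$\xi_s=\phi_s\ \ (s\le t-2),\qquad \xi_{t-1}=\tau^{-1}\phi_{t-1},\qquad \xi_t=\tau^{-3}\phi_{t-1}+\tau^{-2}\phi_t.$$
Then $\tau^2\xi_t-\xi_{t-1}=\phi_t$, $\tau^4T=O(\tau)$ and $\tau^6ST=O(\tau^5)$. By (4.3), the matrix $C$ becomes $C_0+e_{t-1}e_{t-1}^\top+O(\tau^{1/3})$. The transformed precision $\widetilde M$ therefore satisfies
$$\widetilde M_{\phi\phi}=D+O(\tau^{1/3}),\qquad\widetilde M_{\zeta\zeta}=2I+O(\tau),\qquad\widetilde M_{\phi\zeta}=O(\tau^5),$$
where, with $\phi_{-1}=0$,
$$\phi^\top D\phi=\sum_{s\ne t-1}\phi_s^2+\sum_{s=1}^{t-2}\frac{c_s^2\phi_{s-1}^2}{1+c_s^2}+\frac{(\phi_{t-1}+c_{t-1}\phi_{t-2})^2}{1+c_{t-1}^2}.$$

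If $t=1$, then $D=I$. Otherwise $D$ is diagonal apart from one $2\times2$ block. Under the Gaussian law with precision $D$, the variables $\phi_{t-2}$ and $\phi_{t-1}+c_{t-1}\phi_{t-2}$ are independent, with variances $1$ and $1+c_{t-1}^2$. In both cases
$$D^{-1}=O(1),\qquad (D^{-1})_{t-1,t-1}=1+2c_{t-1}^2.$$
By (4.1), $\widetilde M^{-1}=O(1)$, and its off-diagonal blocks are $O(\tau^5)$. Since $T=O(\tau^{-3})$, the bound on $(M_t^E)^{-1}$ follows. Since $\tau^3\xi_t=\phi_{t-1}+\tau\phi_t$,
$$q_t=(\widetilde M^{-1})_{\phi_{t-1},\phi_{t-1}}+O(\tau)=1+2c_{t-1}^2+O(\tau^{1/3}). \tag{4.4}$$

Now solve $\widetilde M(X,Y)=(e_{t-1}+\tau e_t,\ 2e_t)$, so that $(b_t,b_t')=(\tau^3TX,Y)$. We have $X=O(1)$ and $Y=e_t+O(\tau)$. The first equality in (4.4) gives $X(t-1)=q_t+O(\tau)$. Therefore
$$b_t=X(t-1)e_t+O(\tau)=q_te_t+O(\tau).\qquad∎$$

In Lemma 4.2, an input error of size $\tau^{1/3}$ affects the number $q_t$, but the error in the shape of $L_t^E$ is only $O(\tau)$. This is why errors do not accumulate.

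### 4.3 Proof of Theorem 3.2 for $n=2$

Decrease $\delta$ so that $\delta\le1/4$ and $\mu(1+6\delta)\le2$. Choose
$$\alpha=\frac{\mu}{\sqrt{2\rho}},\qquad\gamma=\alpha+\sqrt{\rho/2},\qquad q=1+\rho v,\qquad K=1+3\rho.$$
Consider a model and prior within $\varepsilon$ of the reference ones. For their exact filter put
$$q_t=\tau^6(\widehat\Sigma_t^E)_{11}=1+\rho v_t,\qquad c_0=0,\qquad c_{t+1}=\gamma-\alpha q_t=\sqrt{\rho/2}\,(1-\mu v_t).$$
With $q_t^*$ as in Lemma 4.2, the inequalities (3.1) are equivalent to
$$|q_t-q_t^*|\le\rho\delta\qquad(t\ge0). \tag{Q$_t$}$$

We prove (P$_t$), (E$_t$) and (Q$_t$) together by induction. Suppose they hold before time $t$. For $r\in[-\delta,1+6\delta]$ we have $|1-\mu r|\le1+2\delta$, and hence $0\le f_\mu(r)\le1+5\delta$. It follows that $v_s\in[-\delta,1+6\delta]$ and $|q_s|,|c_s|\le K$ for all $s<t$.

First evaluate (2.2) at time $t$ with the actual earlier vectors and the reference coefficients. Lemmas 4.1 and 4.2 bound the left sides of the three conditions by $O(\tau^{2/3})$, $O(\tau)$ and $O(\tau^{1/3})$. Fix $\tau$, independently of $t$ and $v$, so that each is at most half of its tolerance.

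Now replace the reference coefficients by the actual ones, keeping the projectors. The matrix $\Lambda_t$ is block tridiagonal, and the formulas in the two proofs show that $\|\Pi_t^j\|$ is uniformly bounded. Hence $M_t^i$ changes by at most $C_\tau\varepsilon$, with $C_\tau$ independent of $t$ and $v$. The lemmas also bound $(M_t^i)^{-1}$ uniformly. By (4.1), $L_t^i$ and $q_t$ change by at most $C_\tau'\varepsilon$. A single small $\varepsilon$ therefore closes the induction for all $t$.

Finally, take $\tau^3\xi$ as the first state coordinate. This maps open sets of models and priors to open sets, and turns $q_t$ into $(\widehat\Sigma_t^E)_{11}$. ∎

## 5 Higher Dimensions and Stable Dynamics

Keep the constants of Section 4.3, with $\tau$ small enough that the errors in the two lemmas are at most a quarter of their tolerances and $4\alpha\tau<1$. We introduce a second small parameter $\eta$. Constants in $O(\cdot)$ may now depend on $\tau$ and $n$, but not on $\eta$, $t$ or $v$.

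Write $x_t=(\xi_t,\zeta_t,h_t^1,\dots,h_t^{n-2})$, and call $(\xi,\zeta)$ the *main* coordinates. We use one of two reference models.

**Independent Extra Coordinates.** The $h_t^l$ are independent standard normal variables, independent of the main coordinates. Each $H^i$ is extended by the diagonal block $\eta I$. The first row of $F^i$ is unchanged, and its $(l+1)$th row is the functional $h^l/\eta$. There are enough extra coordinates because $m,k\le n-1$.

**A Stabilizing Coordinate ($m\ge2$).** Modify the preceding model by setting, for $t\ge0$,
$$\eta h_t^1=\xi_t+\nu_t/\eta,\qquad\xi_{t+1}=\tau^{-2}(\xi_t-\eta h_t^1+\omega_t),$$
with new independent standard normal variables $\nu_t$. The entries of $H^P$ and $H^E$ for $h^1$ are now $1$ and $\eta^3$. The second row of $F^P$ is $h^1$. If $k\ge2$, the second row of $F^E$ is $\eta h^1-\xi=\nu/\eta$.

Both models satisfy Assumption 2.1. In the second, $A$ is triangular in the coordinates $(\nu,\xi,\zeta,h^2,\dots)$, and its eigenvalues are $0$ and $4\alpha\tau$. It is therefore stable, as are all nearby matrices.

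*Proof of Theorem 3.2.* We repeat the induction of Section 4.3. Conditions (P$_s$) and (E$_s$) now concern the main part of the first column of $L_s^i$. Let $\overline L_s^i$ have this main part, padded with zeros, as its first column. Let its $(l+1)$th column be the unit vector $e_{s,l}$ of $h_s^l$. We add the condition
$$\|L_s^i-\overline L_s^i\|_s\le\sqrt\eta\qquad(i=P,E). \tag{5.1}$$

Suppose all conditions hold for $s<t$. The Gram matrix of the columns of $\overline L_0^j,\dots,\overline L_{t-1}^j$ is the direct sum of an identity and either $\mathsf A'(I+CC^\top)(\mathsf A')^\top$ or $\mathsf B'(I+\tau^2QQ^\top)(\mathsf B')^\top$. Its inverse is $O(1)$. By (4.1) and (5.1),
$$\Pi_t^j=\Pi_{\rm main}^j\oplus\Pi_{\rm extra}^j+O(\sqrt\eta). \tag{5.2}$$
Here $\Pi_{\rm main}^j$ is built from the main parts of the first columns, and $\Pi_{\rm extra}^j$ projects onto the unit vectors $e_{s,l}$, $s<t$, used by player $j$.

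Let $M_{\rm main}^i$ be the matrix of Section 4 built from $\Pi_{\rm main}^j$. We evaluate (2.2) with the reference coefficients and check two claims.

1. We have $M_t^i=M_{\rm main}^i\oplus I+O(\sqrt\eta)$, possibly after a change of one extra variable. In particular, its inverse in those variables is $O(1)$.
2. We have $L_t^i-\overline L_t^i=O(\eta)$.

*Independent extra coordinates.* Claim 1 follows from (5.2). Since the projector vanishes at time $t$, we have $M_t^ie_{t,l}=(1+\eta^2)e_{t,l}$. Column $l+1$ of $L_t^i$ is thus $e_{t,l}/(1+\eta^2)$. The extra part of the first column is $O(\eta)$ because of the factor $H^i$. This proves Claim 2. The same calculation handles $h^2,\dots,h^{n-2}$ in the stable model.

*Stable model, player $P$.* In (4.2), the differences become $\tau^2\xi_s-\xi_{s-1}+\eta h_{s-1}^1$, and the terms $\eta^2(\eta h_s^1-\xi_s)^2$, $0\le s\le t$, are added. These changes are $O(\eta)$. Player $P$'s own signal supplies the identity on $h^1$, which gives Claim 1.

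The entry of $H^E$ for $h^1$ is $\eta^3$. Hence the rows and columns of $M_t^P$ indexed by $h^1$ agree with those of the identity up to $O(\eta)$. The same holds for the inverse, because $M^{-1}-I=-M^{-1}(M-I)$ and $M$ is symmetric. So the second column of $L_t^P$ is $e_{t,1}+O(\eta)$, and the $h^1$ part of its first column is $O(\eta)$. This gives Claim 2.

*Stable model, player $E$.* Replace the single variable $h_t^1$ by $\nu_t$. It occurs only in the prior term $\nu_t^2$ and the signal term $(\eta^2\xi_t+\eta\nu_t)^2$. For $s<t$, the identity on $h_s^1$ comes from $\Pi_{\rm extra}^P$. This gives Claim 1.

Let $e_\nu$ be the unit vector of $\nu_t$. The transformed precision, and hence its inverse, sends $e_\nu$ to $e_\nu+O(\eta^2)$. The transformed signal matrix is $O(1)$, has extra rows of size $O(\eta)$, and sends $e_\nu$ to $\eta e_{t,1}$. So the column belonging to $\nu_t/\eta$, if present, is $e_{t,1}+O(\eta)$. The extra part of the first column is $O(\eta)$. This gives Claim 2.

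*Closing the induction.* By Claim 1, $q_t$ and the main parts of the first columns differ by $O(\sqrt\eta)$ from the outputs of Lemmas 4.1 and 4.2. Together with Claim 2, this lets us fix $\eta$ so that (P$_t$), (E$_t$), (Q$_t$) and (5.1) hold with half their tolerances.

For this $\eta$, the matrices $(M_t^i)^{-1}$ are bounded uniformly in $t$ in the original variables as well. The perturbation and rescaling steps of Section 4.3 now apply unchanged. ∎

## 6 Example: a Tracking Game

We now show that the policies (2.1) can arise in equilibrium. Let $B^P,B^E$ be arbitrary. A strategy assigns an action to each history of the player, and it is *affine* if these assignments are affine. Deviations may be any measurable strategies with square-integrable actions.

**Cost Function.** For a horizon $T$, player $i$ minimizes
$$J^i=\mathbb E\sum_{t=0}^{T-1}|u_t^i-F^ix_t|^2.$$
This quadratic cost contains a product of state and action, which the costs in [1] do not.

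**Proposition 6.1 (Nash Equilibrium).** *Under Assumption 2.1, the tracking game has a Nash equilibrium in affine strategies for every $T$. In every such equilibrium the actions are given by (2.1).*

*Proof.* Fix an affine strategy of player $j$. Subtracting the effect of past actions gives the uncontrolled state $x_t^\circ$ and signals $z_t^{i,\circ},z_t^{j,\circ}$. Then $u_t^j$ is an affine function of past actions plus a fixed linear function $r_t$ of $z_0^{j,\circ},\dots,z_t^{j,\circ}$.

By induction, whatever strategy $i$ uses, $\mathcal H_t^i$ is generated by $z_0^{i,\circ},\dots,z_t^{i,\circ}$ and $r_0,\dots,r_{t-1}$. The error $x_t-\widehat x_t^i=x_t^\circ-\mathbb E[x_t^\circ\mid\mathcal H_t^i]$ therefore does not depend on her strategy. Thus
$$J^i=\text{constant}+\mathbb E\sum_{t=0}^{T-1}|u_t^i-F^i\widehat x_t^i|^2.$$
An affine pair is consequently an equilibrium exactly when both players satisfy (2.1). This determines the actions by forward induction, and Proposition 2.2 shows that they are linear in the histories. ∎

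**Equilibrium Costs.** In the planar models of Section 4, player $E$'s expected cost at time $t$ is
$$F^E\widehat\Sigma_t^E(F^E)^\top=F^E(H^E)^{-1}\iota_t^\top L_t^E.$$
For the reference coefficients this equals $b_t(t)+2b_t'(t)$. By (E$_t$), it is within $1$ of $q_t+2$ for all $t$ once $\tau$ and $\varepsilon$ are small. Her expected cost per round therefore shows the oscillations and arbitrary patterns of Corollary 3.4.

The state need not grow in this example. The rows $F^P,F^E$ are linearly independent, so we can choose $B^P,B^E$ with $A+B^PF^P+B^EF^E=0$. Then
$$x_{t+1}=\sum_iB^iF^i(\widehat x_t^i-x_t)+w_t,$$
which has bounded second moments because $\widehat\Sigma_t^i\preceq(H^i)^{-2}$.

**Scope of the Examples.** Our open sets lie near models with widely separated scales, and we do not claim that chaos is typical. We have not produced an example with both scalar actions and stable $A$. The multi-factor bargaining game of [1, Appendix B] lies on the low-rank side of the dichotomy, but it has $A=I$ and both players care about the same combination of factors. Our results do not decide whether that extra structure forces convergence.

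## Appendix A: Riccati Recursions with Convergent Coefficients

The following lemma is a form of the classical contraction property of Riccati maps [13, 14]. We include a proof because our observation noise is singular.

**Lemma A.1.** *Let $N\succeq0$ and $CC^\top+N\succ0$. For $R\succ0$ put*
$$\Phi(R)=R-RC^\top(CRC^\top+N)^{-1}CR.$$
*Suppose $\mathcal A_t\to\mathcal A$ and $\mathcal W_t\to\mathcal W\succ0$. Then every bounded positive definite solution of*
$$R_{t+1}=\mathcal A_t\Phi(R_t)\mathcal A_t^\top+\mathcal W_t$$
*converges. Its limit is positive definite and depends only on $(\mathcal A,\mathcal W,C,N)$.*

*Proof.* In the positive semidefinite order, $\Phi(R)$ is the minimum over $K$ of $(I-KC)R(I-KC)^\top+KNK^\top$. Hence $R\preceq\lambda R'$ with $\lambda\ge1$ implies $\Phi(R)\preceq\lambda\Phi(R')$. Put $\Psi(R)=\mathcal A\Phi(R)\mathcal A^\top+\mathcal W$.

Take two bounded solutions whose coefficients have the given limits, and let $\Omega$ be the union of their sets of limit points. This set is compact, and its elements dominate $\mathcal W$. Passing to convergent subsequences of predecessors shows that $\Omega\subset\Psi(\Omega)$.

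Let $\lambda\ge1$ be the least number with $R\preceq\lambda R'$ for all $R,R'\in\Omega$. Choose $\kappa\in(0,1)$ with $\mathcal W\succeq\kappa\Psi(R')$ for all $R'\in\Omega$. Then, for $R,R'\in\Omega$,
$$\Psi(R)\preceq\lambda\Psi(R')-(\lambda-1)\mathcal W\preceq\big(\lambda-\kappa(\lambda-1)\big)\Psi(R').$$
Minimality forces $\lambda=1$, so $\Omega$ is a single point. ∎
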